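# On the Optimality of Tikhonov Smoothing of Parametric Minimax-Functions in a High-Dimensional Oracle Model

Claude

*Autonomous unpublished manuscript*

Levitin and Tichatschke smooth the value $f$ of a parametric convex-concave game by Tikhonov regularization in the variables of both players. For normalized games, linear in the parameter and biaffine in the strategies, this gives an error $\varepsilon$ and a Lipschitz constant $L$ of the gradient with $\varepsilon L\le 1/2$. If $f$ has a small Lipschitz constant $\ell$, then approximations with $\varepsilon L=O(\ell^2)$ exist.

We show that in high dimension this gain cannot be realized efficiently, even in part. Let the strategy sets be accessible through an oracle which solves arbitrary smooth, strongly convex-concave games on them. If there are at least $C\ell^{-26}\log(2Q/\ell)$ parameters, then for a suitable payoff every randomized smoothing procedure with $Q$ calls per evaluation and errors at most $c\ell$ has $\varepsilon L\ge c$. Here $c,C>0$ are absolute constants. The obstruction comes from the coupling of the players: without coupling, the optimal order of $\varepsilon L$ in the same regime is $\ell$.

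*Keywords:* parametric minimax problems, regularization, smoothing, oracle complexity, lower bounds

*Mathematics Subject Classification:* 90C31, 90C47, 90C60

## 1. Introduction

Two-level models and decomposition methods lead to problems

$$f(x)\to\min,\quad x\in\mathcal G\subset\mathbf X=\mathbb R^n, \tag{1.1}$$

whose objective is the value of a convex-concave game,

$$f(x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}F(x,y,z). \tag{1.2}$$

As in Levitin and Tichatschke [10], we call $f$ a *parametric minimax-function*. It is a *simple max-function* if $y$ is absent, and a *generalized max-function* if it is the value of a concave program with constraints depending on $x$. In [10] the non-smooth function $f$ is replaced by

$$f(\varepsilon,x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\left\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\right\}, \tag{1.3}$$

which is shown to be differentiable and $O(\varepsilon)$-close to $f$.

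The usual measure of quality of a smoothing is the product of its uniform error $\varepsilon$ and the Lipschitz constant $L$ of its gradient (see [2], [12]). Under the normalization of Section 2, the function (1.3) has $\varepsilon L\le1/2$. This estimate reflects the size of the data of the game, and it takes no account of $f$ itself. But the influences of the two players may nearly cancel, so that $f$ has a Lipschitz constant $\ell\ll1$. The regularization of Lasry and Lions [9] then gives $\varepsilon L=O(\ell^2)$, at the cost of solving non-convex problems. We ask how much of the gap between $1$ and $\ell^2$ can be closed by better regularizers, or by combining many regularized games.

For simple max-functions the Moreau envelope closes the gap completely. For arbitrary Lipschitz functions, averaging over balls gives $\varepsilon L=O(\ell^2\sqrt n)$ (see [4]). The work closest to ours is that of Kornowski and Shamir [8]. They prove that the factor $\sqrt n$ is essentially unavoidable for efficient methods which use only local information on $f$, query near the given point and satisfy a translation invariance condition. Lower bounds for deterministic methods are given in [6], [7].

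These results do not decide our question. A method that can solve games on $\mathcal Y\times\mathcal Z$ sees the strategies and has global information. Indeed, (1.3) is already better than $\ell^2\sqrt n$ when $n\gg\ell^{-4}$.

We allow a method to solve $Q$ adaptively chosen games on $\mathcal Y\times\mathcal Z$ for each evaluation of the gradient. For errors at most $c\ell$, the best order of $\varepsilon L$ that can be guaranteed for all normalized payoffs of a given type is as follows.

| Type of game | Optimal order of $\varepsilon L$ | Range of the lower bound |
|---|---|---|
| simple max-function (classical) | $\ell^2$ | all $n$ |
| uncoupled players | $\ell$ | $n\ge C\ell^{-2}\log(2Q/\ell)$ |
| coupled players | $1$ | $n\ge C\ell^{-26}\log(2Q/\ell)$ |

The last line is the main result. In this range, solving the single game (1.3) is optimal up to an absolute constant, however small $\ell$ is.

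From [8] we take the idea of a staircase whose direction of ascent cannot be detected from its steps. The use of hidden directions in oracle bounds goes back to [11]. A staircase of height $\ell$ with $T$ steps forces $\varepsilon L\ge c\ell^2T$. The difficulty is to realize $T\approx\ell^{-2}$ steps by a game with bounded data whose strategies do not reveal the direction either.

Section 2 describes the model and gives the upper bounds. Section 3 contains a general criterion for lower bounds, which is applied to uncoupled games in Section 4. In Section 5 we construct a game with two parameters, and in Section 6 we hide it in a game with $n$ parameters. The main theorem is proved in Section 7.

## 2. General assumptions and preliminary results

Let $\mathbf Y,\mathbf Z$ be Euclidean spaces. We write $\mathbb B(\cdot)$ for the closed unit ball of a space and $\sigma_K$ for the support function of a set $K$, and we put $\mathcal G:=\mathbb B(\mathbf X)$. The letters $c,C$ denote positive absolute constants which may change from line to line.

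**Assumption 2.1.** $F(x,y,z)=\langle x,B(y,z)\rangle$, where $B:\mathbf Y\times\mathbf Z\to\mathbf X$ is affine in each argument and is $1$-Lipschitz on $\mathbb B(\mathbf Y)\times\mathbb B(\mathbf Z)$. The sets $\mathcal Y\subset\mathbb B(\mathbf Y)$ and $\mathcal Z\subset\mathbb B(\mathbf Z)$ are non-empty, closed and convex.

**Assumption 2.2.** The function (1.2) is $\ell$-Lipschitz on $\mathbf X$, where $0<\ell\le1$.

The game is called *uncoupled* if $B$ is jointly affine.

The map $B$ and the number $\ell$ are known. The sets $\mathcal Y,\mathcal Z$ are accessible only through an *oracle*. It accepts any $C^1$ function $H$ on $\mathbf Y\times\mathbf Z$ which is strongly convex in $y$ and strongly concave in $z$, and returns the exact saddle point of $H$ on $\mathcal Y\times\mathcal Z$. One call thus suffices to project onto both sets, or to compute $f$ at any point with any positive accuracy.

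**Definition 2.3.** An *$(\varepsilon,L,\delta,Q)$-procedure for $(B,\ell)$* is a measurable algorithm which receives $x\in\mathcal G$ and independent random elements $\omega,\omega'$. Whatever the answers are, it makes $Q\ge1$ adaptive oracle calls and returns a vector $v\in\mathbf X$. For every $\omega$ and all $\mathcal Y,\mathcal Z$ satisfying Assumptions 2.1 and 2.2, there must be a function $g$ on $\mathcal G$ with $L$-Lipschitz gradient such that

$$|g(x)-f(x)|\le\varepsilon,\qquad \mathsf P_{\omega'}\{\|v-\nabla g(x)\|\le\delta\}\ge\tfrac23\qquad\forall x\in\mathcal G.$$

Throughout, $\varepsilon>0$. The seed $\omega$ permits, for example, a randomly chosen regularizer. As in [8], no information is carried over from evaluations at other points.

**Proposition 2.4.** *The regularization (1.3) yields an $(\varepsilon,\frac1{2\varepsilon},0,1)$-procedure.*

*Proof.* By [10, Theorem 4.4 and Corollary 4.7], $|f(\varepsilon,x)-f(x)|\le\varepsilon$ and $\nabla_xf(\varepsilon,x)=B(y,z)$, where $(y,z)$ is the saddle point in (1.3). Let $(y',z')$ be the saddle point for $x'$, and let $r$ be its distance from $(y,z)$. Adding the quadratic growth inequalities at the two saddle points gives

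$$2\varepsilon r^2\le\langle x-x',B(y',z)-B(y,z')\rangle\le r\|x-x'\|.$$

Hence $\|B(y,z)-B(y',z')\|\le r\le\|x-x'\|/(2\varepsilon)$. □

For uncoupled games one can do better with the difference of two Moreau envelopes. This smoothing and its history are discussed in [13].

**Proposition 2.5.** *Let $\varepsilon,\delta>0$. For an uncoupled game there is an $(\varepsilon,3\ell/\varepsilon,\delta,1)$-procedure. If $B$ does not depend on $y$, there is an $(\varepsilon,\ell^2/\varepsilon,\delta,1)$-procedure.*

*Proof.* Write $B(y,z)=B_1(z)-B_2y$, with $B_2$ linear of norm $r\le1$. Then $f=\sigma_{K_1}-\sigma_{K_2}$, where $K_1=B_1(\mathcal Z)$ and $K_2=B_2\mathcal Y$. Put

$$m_i(\lambda,x):=\max_{k\in K_i}\left\{\langle x,k\rangle-\tfrac\lambda2\|k\|^2\right\}=\min_p\left\{\sigma_{K_i}(p)+\tfrac1{2\lambda}\|x-p\|^2\right\}.$$

The maximizer $k_i$ is the projection of $x/\lambda$ onto $K_i$, and the minimizer is $p_i=x-\lambda k_i$. Moreover, $\nabla_xm_i=k_i$ and $\partial_\lambda m_i=-\|k_i\|^2/2$. Quadratic growth in the two minimization problems gives

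$$\lambda^{-1}\|p_1-p_2\|^2\le f(p_2)-f(p_1)\le\ell\|p_1-p_2\|.$$

Thus $\|k_1-k_2\|\le\ell$, and $|\partial_\lambda(m_1-m_2)|\le\ell(r+\ell/2)$. So $g=m_1-m_2$ has error at most $\lambda\ell(r+\ell/2)$ and a $(2/\lambda)$-Lipschitz gradient. The product of these numbers is $2r\ell+\ell^2$.

Finally, call the oracle with

$$H=F+\tfrac\lambda2\left(\|B_2y\|^2-\|B_1(z)\|^2\right)+\eta\left(\|y\|^2-\|z\|^2\right).$$

The answer satisfies $\|B(y,z)-\nabla g(x)\|\le2\sqrt{2\eta/\lambda}$, which is at most $\delta$ for small $\eta>0$. □

The order $\ell^2$ cannot be improved. For $f(x)=\ell|x_1|$ and $\varepsilon\le\ell/4$, the second difference of $g$ at $0$ with step $4\varepsilon/\ell$ shows that $\varepsilon L\ge\ell^2/4$.

We shall use the following standard estimate (see [1, Lemma 2.2]). If $\xi$ is uniformly distributed on the unit sphere of a subspace of dimension at least $n-1$, then for every fixed vector $q$

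$$\mathsf P\{|\langle q,\xi\rangle|>\tau\|q\|\}\le2e^{-(n-1)\tau^2/2}. \tag{2.1}$$

## 3. A criterion for lower bounds

Let $u(\theta):=(\cos\theta,\sin\theta)$. For an integer $T\ge4$ and $k\in\mathbb Z/T\mathbb Z$ put

$$\theta_k:=2\pi k/T,\qquad u_k:=u(\theta_k),\qquad u_k':=u(\theta_k+\pi/2).$$

Let $J:\mathbb R^2\to\mathbf X$ be a uniformly distributed linear isometry, and put $e_k:=Ju_k$, $e_k':=Ju_k'$.

**Theorem 3.1.** *Fix $B$. Let $\mathcal Y,\mathcal Z$ be random sets, defined on the same probability space as $J$, which always satisfy Assumptions 2.1, 2.2 and*

$$\max_kf(e_k)-\min_kf(e_k)\ge\Delta>0. \tag{3.1}$$

*Suppose that for each $k$ there are a $\sigma$-field $\mathcal F_k$ and $\mathcal F_k$-measurable non-empty compact convex sets $\mathcal Y^k\subset\mathcal Y$, $\mathcal Z^k\subset\mathcal Z$ such that:*

(i) *$e_k$ is $\mathcal F_k$-measurable and, given $\mathcal F_k$, the vector $e_k'$ is uniform on the unit sphere of $e_k^\perp$;*

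(ii) *for all $\mathcal F_k$-measurable vectors $p,q$, with probability at least $1-\beta$,*

$$\sigma_{\mathcal Y}(p)=\sigma_{\mathcal Y^k}(p)\quad\text{and}\quad\sigma_{\mathcal Z}(q)=\sigma_{\mathcal Z^k}(q).$$

*Suppose also that*

$$\varepsilon,\delta\le\frac\Delta{40},\qquad T\ge\frac{200\,\ell}\Delta,\qquad Q\beta+2e^{-(n-1)/(2T^2)}\le\frac1{4T}. \tag{3.2}$$

*Then every $(\varepsilon,L,\delta,Q)$-procedure for $(B,\ell)$ satisfies $\varepsilon L\ge\Delta^2T/400$.*

*Proof.* Put $R:=4\varepsilon/\Delta\le1/2$. Fix $k,\omega,\omega'$, and run the procedure at $x=Re_k$ with the oracle of $\mathcal Y^k\times\mathcal Z^k$. This run is $\mathcal F_k$-measurable.

Let $(y,z)$ be the answer to a query $H$, and put $p=-\nabla_yH(y,z)$, $q=\nabla_zH(y,z)$. The saddle point conditions are

$$\langle p,y\rangle=\sigma_{\mathcal Y^k}(p),\qquad\langle q,z\rangle=\sigma_{\mathcal Z^k}(q).$$

If the equalities in (ii) hold, then $(y,z)$ is also the unique saddle point of $H$ on $\mathcal Y\times\mathcal Z$. So this run coincides with the true one with probability at least $1-Q\beta$. By (i), (2.1) and (3.2), the true output violates

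$$|\langle v,e_k'\rangle|\le\|v\|/T \tag{3.3}$$

with probability at most $1/(4T)$.

Summing over $k$ and using Fubini's theorem, we can fix $J,\mathcal Y,\mathcal Z,\omega$ so that, for every $k$, (3.3) holds with $\omega'$-probability at least $3/4$. Let $g$ be the corresponding function, and put $G:=\max_{\|x\|=R}\|\nabla g(x)\|$. For every $k$ some output satisfies both (3.3) and $\|v-\nabla g(Re_k)\|\le\delta$. Therefore the function

$$\chi(\theta):=\langle\nabla g(RJu(\theta)),Ju(\theta+\pi/2)\rangle$$

satisfies $|\chi(\theta_k)|\le2\delta+G/T$ for all $k$.

A step of length $R$ along the gradient shows that $RG-LR^2/2\le\ell R+2\varepsilon$. Since $\Delta\le2\ell$, this gives $G\le2\ell+LR/2$. The function $\chi$ is $(LR+G)$-Lipschitz, hence

$$\max|\chi|\le2\delta+\frac{G+\pi(LR+G)}T\le2\delta+\frac{9\ell+6LR}T.$$

On the other hand, $R\chi$ is the derivative of $g(RJu(\theta))$. By (3.1), the oscillation of the latter function is at least $R\Delta-2\varepsilon=R\Delta/2$. Thus $\max|\chi|\ge\Delta/(2\pi)$. With (3.2) we obtain $LR\ge\Delta T/100$, which is the assertion. □

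A procedure for $(B,\ell)$ is also a procedure for $(B,\ell')$ if $\ell'<\ell$. In the proofs of Theorems 4.1 and 7.1 we may therefore assume, at the expense of the constants, that $\ell$ is smaller than any given absolute constant.

## 4. Uncoupled games

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathbf Y=\mathbf Z=\mathbf X$ and $B(y,z)=(z-y)/2$. If $n\ge C\ell^{-2}\log(2Q/\ell)$ and $\varepsilon,\delta\le c\ell$, then every $(\varepsilon,L,\delta,Q)$-procedure for $(B,\ell)$ satisfies $\varepsilon L\ge c\ell$.*

*Proof.* Let $T\ge8$ be a multiple of $4$. Put $r_k:=1-T^{-1}\sin^2\theta_k$ and

$$a_0(x):=\max_k\langle x,e_k\rangle,\qquad a_1(x):=\max_kr_k\langle x,e_k\rangle.$$

Suppose $J^\top x\ne0$, and let $\alpha_j$ be the angle between $J^\top x$ and $u_j$. Let the two maxima be attained at $k$ and $j$, respectively. Then $\alpha_k\le\pi/T$ and $\alpha_k\le\alpha_j<\pi/2$, and

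$$\tfrac14(\alpha_j^2-\alpha_k^2)\le r_k(\cos\alpha_k-\cos\alpha_j)\le|r_j-r_k|\le(\alpha_j+\alpha_k)/T.$$

So $\alpha_j\le\alpha_k+4/T$. Consequently,

$$\|r_je_j-e_k\|\le C/T,\qquad\text{and}\quad j=k\ \text{ if }\alpha_k\le1/T. \tag{4.1}$$

On the cone $0\le a\le r$, the function

$$\Phi(a,r):=\tfrac12\sqrt{r^2+(a-r/2)_+^2}$$

is sublinear and non-decreasing in both variables. Hence $\Phi(a_0(x),\|x\|)$ and $\Phi(a_1(x),\|x\|)$ are the support functions of convex sets $\mathcal Y$ and $\mathcal Z$ in the unit ball, and $f=(\sigma_{\mathcal Z}-\sigma_{\mathcal Y})/2$.

The gradient of $\Phi$ is Lipschitz on the segment $r=1$, and $|a_1(x)-a_0(x)|\le\|x\|/T$. By (4.1) and the chain rule, $\|\nabla f\|\le C/T$ almost everywhere. Also $f(e_0)=0$ and $f(e_{T/4})\le-c/T$. For a suitable $T$ of order $1/\ell$, Assumption 2.2 therefore holds, and so does (3.1) with $\Delta=c\ell$.

Let $\mathcal F_k$ be generated by $e_k$, so that (i) of Theorem 3.1 holds. Define $\mathcal Y^k,\mathcal Z^k$ by replacing $a_0,a_1$ with the smaller functions $|\langle x,e_k\rangle|$ and $r_k|\langle x,e_k\rangle|$.

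Suppose $|\langle q,e_k'\rangle|\le\|q\|/(4T)$. If $\|J^\top q\|\le\|q\|/2$, all four support functions equal $\|q\|/2$ at $q$. Otherwise $J^\top q$ makes an angle at most $1/T$ with $u_k$ or $-u_k$, and by (4.1) the replacement does not change $a_0(q)$ and $a_1(q)$. By (2.1), condition (ii) holds with $\beta=4e^{-(n-1)/(32T^2)}$.

For small $\ell$ our hypotheses imply (3.2). Hence $\varepsilon L\ge\Delta^2T/400\ge c\ell$. □

## 5. A game on a regular polygon

Let $D\ge2$ be an integer and $T$ a prime with $D^2\le T\le2D^2$. Identify $\mathbb R^2$ with $\mathbb C$. Let $E$ be the space of real measures on $\{u_0,\dots,u_{T-1}\}$ and $\mathcal M$ the set of probability measures in $E$. Denote by $\mu_k$ the unit mass at $u_k$ and by $\mu_*$ the uniform distribution. Define

$$b(\mu,\nu):=\iint\frac{D(v-u)}{1+D^2|v-u|^2}\,d\mu(u)\,d\nu(v)\in\mathbb R^2. \tag{5.1}$$

In the game with payoff $\langle p,b(\mu,\nu)\rangle$, both players want to concentrate their mass in the direction of $p$. We shall force the maximizer to spread its mass by an amount that depends on this direction.

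Let $S_k$ be the reflection in the line $\mathbb Ru_k$, acting on points and on measures. Put $P_k:=(\mathrm{id}+S_k)/2$ on $E$ and $V_k:=P_kE$. Let $V_k^0$ consist of the elements of $V_k$ with total mass zero. Clearly,

$$b(S_k\mu,S_k\nu)=S_kb(\mu,\nu). \tag{5.2}$$

**Proposition 5.1.** *There is a Euclidean norm on $E$ such that:*

(i) *$\|\mu\|\le1$ on $\mathcal M$, and $|b(\mu,\nu)|\le\|\mu\|\,\|\nu\|$ on $E\times E$;*

(ii) *each $P_k$ is an orthogonal projection, and $\mu_*$ is orthogonal to all measures of total mass zero;*

(iii) *$\|P_k\mu\|\le(1-4T^{-2})\|\mu\|$ for $\mu\in V_j^0$ and $j\ne k$.*

*Proof.* By the expansion of the Poisson kernel, for some $\varrho\in(0,1)$,

$$\frac D{1+D^2|e^{i\theta}-1|^2}=\kappa\sum_{a\in\mathbb Z}\varrho^{|a|}e^{ia\theta},\qquad\kappa=\frac D{\sqrt{1+4D^2}}.$$

Put $\hat\mu(a):=\int u^a\,d\mu$ and $c_a:=\kappa(\varrho^{|a-1|}-\varrho^{|a|})$. Then

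$$b(\mu,\nu)=\sum_ac_a\,\hat\mu(1-a)\,\hat\nu(a),\qquad c_{1-a}=-c_a\ne0,\qquad\sum_a|c_a|=2\kappa<1.$$

Define $\|\mu\|^2:=\sum_a|c_a|\,|\hat\mu(a)|^2$. Statement (i) follows from the Cauchy–Schwarz inequality.

Reflections preserve $|\hat\mu(a)|$. Further, $\hat\mu_*(a)=0$ unless $T$ divides $a$, in which case $\hat\mu(a)$ is the total mass of $\mu$. This proves (ii).

For $\mu\in V_j^0$ we have $P_k\mu=(\mu+S_kS_j\mu)/2$. Since $T$ is an odd prime, the rotation $S_kS_j$ multiplies each non-zero coefficient $\hat\mu(a)$ by a $T$-th root of unity other than $1$. Hence $\|P_k\mu\|\le\cos(\pi/T)\|\mu\|$, which implies (iii). □

To measure the spread of $\nu\in\mathcal M$ about a direction, put

$$\Omega(\theta):=\frac{D^2|e^{i\theta}-1|^2}{1+D^2|e^{i\theta}-1|^2},\qquad w_\nu(\theta):=\int\Omega(\theta-\arg v)\,d\nu(v).$$

Let $d(\theta):=\min\{1,D\operatorname{dist}(\theta,2\pi\mathbb Z)\}$. This function is even and subadditive, and $\Omega\ge d^2/5$. With $t(\theta):=(1-\cos\theta)/1280$, define

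$$\mathcal N:=\{\nu\in\mathcal M:\ w_\nu(\theta)\ge t(\theta)\ \ \forall\theta\in\tfrac\pi T\mathbb Z\},$$

and put $\mathcal M_k:=\mathcal M\cap V_k$, $\mathcal N_k:=\mathcal N\cap V_k$. The set $\mathcal N$ is invariant under every $P_k$, although $t$ is not constant. This is where the bound $T\le2D^2$ is essential.

**Proposition 5.2.** *Let $\nu\in\mathcal M$ satisfy $w_\nu\ge t$ at $\theta_k$ and at $\theta_k+\pi$. Then, for $\theta\in\frac\pi T\mathbb Z$ and $h=\operatorname{dist}(\theta,\theta_k+\pi\mathbb Z)$,*

$$w_{P_k\nu}(\theta)\ge t(\theta)+d(h)^2/80. \tag{5.3}$$

*In particular, $P_k\nu\in\mathcal N_k$.*

*Proof.* Choose $\alpha\in\theta_k+\pi\mathbb Z$ with $|\theta-\alpha|=h\le\pi/2$. The left-hand side of (5.3) equals

$$W(h):=\tfrac12\left(w_\nu(\alpha+h)+w_\nu(\alpha-h)\right).$$

We claim that

$$W(h)\ge t(\alpha)+d(h)^2/40. \tag{5.4}$$

The function $s=2D^2(1-\cos\theta)$ satisfies $s''=2D^2-s$ and $(s')^2\le4D^2s$. Since $\Omega=s/(1+s)$,

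$$\Omega''=\frac{s''}{(1+s)^2}-\frac{2(s')^2}{(1+s)^3}\ge2D^2(1-\Omega)^2-\Omega-8D^2\Omega\ge D^2(2-13\Omega).$$

With $\lambda:=\sqrt{13}\,D$ we get $W''+\lambda^2W\ge2D^2$. Moreover, $W'(0)=0$ and $W(0)\ge t(\alpha)$. If $Dh\le1/4$, then $\lambda h<1$, and variation of constants gives

$$W(h)\ge t(\alpha)\cos\lambda h+\tfrac2{13}(1-\cos\lambda h)\ge t(\alpha)+D^2h^2/3.$$

If $Dh\ge1/4$, we use $d(\vartheta+h)+d(\vartheta-h)\ge d(2h)\ge d(h)$, which holds for all $\vartheta$. It yields

$$W(h)\ge\frac{d(h)^2}{20}\ge\frac1{640}+\frac{d(h)^2}{40}.$$

Since $t\le1/640$, this proves (5.4).

Finally, either $h=0$ or $h\ge\pi/T\ge\pi/(2D^2)$. In both cases $d(h)^2\ge h/2$. So $|t(\theta)-t(\alpha)|\le h/1280\le d(h)^2/80$, and (5.3) follows. □

For any unit vector $u$, let $b(u,\nu)$ denote (5.1) with the unit mass at $u$ as first argument. Directly from (5.1),

$$\langle u(\theta),b(u(\theta),\nu)\rangle=-\frac{w_\nu(\theta)}{2D},\qquad\langle u_k,b(\mu,\mu_k)\rangle=\frac{w_\mu(\theta_k)}{2D}. \tag{5.5}$$

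If $\nu$ is symmetric about $\mathbb Ru$, then $b(u,\nu)$ is parallel to $u$. Put $\bar w:=w_{\mu_*}(0)$. We obtain

$$|b(\pm u_j,\nu)|\le\frac1{2D}\quad(\nu\in\mathcal M_j),\qquad b(\mu,\mu_*)=-\frac{\bar w}{2D}\int u\,d\mu. \tag{5.6}$$

Since $\Omega(\theta)\ge|e^{i\theta}-1|^2/5$, we have $w_{\mu_*}\ge2/5$ everywhere. Put

$$t_k:=t(\theta_k),\qquad\nu_k:=(1-t_k/\bar w)\mu_k+(t_k/\bar w)\mu_*.$$

Then $w_{\nu_k}(\theta_k)=t_k$ and $w_{\nu_k}(\theta_k+\pi)\ge2/5$. By Proposition 5.2, $\nu_k\in\mathcal N_k$.

**Proposition 5.3.** *Let $\mu\in\mathcal M$ and $\nu\in\operatorname{conv}\bigcup_j\mathcal N_j$. For every $k$,*

$$\langle u_k,b(\mu_k,\nu)\rangle\le-\frac{t_k}{2D}\le\langle u_k,b(\mu,\nu_k)\rangle. \tag{5.7}$$

*If $p\in\mathbb R^2$ and $k$ maximizes $\langle p,u_k\rangle$, then*

$$\langle p,b(\mu,\nu_k)-b(\mu_k,\nu)\rangle\ge\frac{|p|}D\left(c\,|b(\mu,\nu)|^2-CD^{-2}\right). \tag{5.8}$$

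*Proof.* Write $\nu=\sum_j\lambda_j\nu^j$ as a convex combination with $\nu^j\in\mathcal N_j$. Put $h_j:=\operatorname{dist}(\theta_k,\theta_j+\pi\mathbb Z)$ and

$$A_1^2:=\int d(\arg u-\theta_k)^2\,d\mu(u),\qquad A_2^2:=\sum_j\lambda_jd(h_j)^2,\qquad A:=A_1+A_2+\frac1{2D}.$$

From (5.3), (5.5), (5.6) and $\Omega\ge d^2/5$ we get

$$\langle u_k,b(\mu_k,\nu)\rangle\le-\frac{t_k}{2D}-\frac{A_2^2}{160D},\qquad\langle u_k,b(\mu,\nu_k)\rangle\ge-\frac{t_k}{2D}+\frac{A_1^2}{160D}.$$

This proves (5.7).

The integrand in (5.1) has modulus at most $1/2$ and is $D$-Lipschitz in $u$. So moving the first argument of $b$ through an angle $h$ changes $b$ by at most $d(h)$. By (5.6) and the Cauchy–Schwarz inequality, each of $b(\mu,\nu)$, $b(\mu_k,\nu)$, $b(\mu,\nu_k)$ therefore has modulus at most $A$.

For $p\neq0$, the angle between $p$ and $u_k$ is at most $\pi/T\le\pi/D^2$. Hence the left-hand side of (5.8) is at least

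$$|p|\left(\frac{A_1^2+A_2^2}{320D}-\frac{2\pi A}{D^2}\right)\ge\frac{|p|}D\left(cA^2-CD^{-2}\right).$$

In the last step we used $A_1^2+A_2^2\ge A^2/3-1/(4D^2)$ and Young's inequality. □

## 6. Embedding into a game with $n$ parameters

The map $B$ is known to the procedure, so it must not depend on the plane $J\mathbb R^2$. We shall encode this plane in the relative position of the two strategy sets. For this we need a standard Euclidean section of a matrix space (cf. [5]).

**Proposition 6.1.** *There is an absolute constant $C_0\ge1$ such that, for all large $n$, some linear map $\Gamma:\mathbf X\to\mathbb R^{n\times n}$ satisfies*

$$n^{-1}\operatorname{tr}\left(\Gamma(x)\Gamma(x')^\top\right)=\langle x,x'\rangle,\qquad\|\Gamma(x)\|_{\rm op}\le C_0\|x\|.$$

*Proof.* Let $G(x):=n^{-1/2}\sum_ix_iG_i$, with independent standard Gaussian matrices $G_i$. For unit vectors $x,\xi,\xi'$, the variable $\xi^\top G(x)\xi'$ is centered normal with variance $1/n$. A union bound over three $\frac16$-nets gives $\|G(x)\|_{\rm op}\le C\|x\|$ for all $x$, with probability tending to one.

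Also with probability tending to one, a standard Gaussian $n^2\times n$ matrix has smallest singular value at least $n/2$ (see [3, Theorem II.13]). This means that $n^{-1}\operatorname{tr}(G(x)G(x)^\top)\ge\|x\|^2/4$ for all $x$. It remains to compose $G$ with a normalizing linear map of norm at most $2$. □

Assume from now on that $n$ is large and $n\ge2T+1$. Let $\mathbf Y$ be the space of $n\times n^2$ matrices with $\langle y,y'\rangle:=n^{-1}\operatorname{tr}(yy'^\top)$, and let $\mathbf Z:=\mathbf Y\times\mathbf X$. For $z=(z_0,z_1)$ define

$$F(x,y,z)=\langle x,B(y,z)\rangle:=\langle y,\Gamma(x)z_0\rangle+\langle x,z_1\rangle. \tag{6.1}$$

This payoff depends only on $n$. The scaling required by Assumption 2.1 is postponed to Section 7.

Put $\gamma:=1/(4C_0)$. On $\mathbf U:=(E\otimes\mathbb R^n)\times(E\otimes\mathbb R^n)$ define a symmetric bilinear form depending on $J$. On each factor it is the usual tensor inner product, and between the factors it is

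$$[(\mu\otimes\xi,0),(0,\nu\otimes\xi')]:=\gamma\,\xi^\top\Gamma(Jb(\mu,\nu))\,\xi'. \tag{6.2}$$

The form (6.2) is a sum of two tensor products of bilinear forms, one for each coordinate of $b$. By Proposition 5.1(i) its norm is at most $2\gamma C_0=1/2$. So we have defined an inner product on $\mathbf U$.

Given $J$, let $O:\mathbf U\to\mathbb R^{n^2}$ be a uniformly distributed linear isometry. Let $\xi_1,\dots,\xi_n$ be the standard basis of $\mathbb R^n$. Define $I\mu$ and $I'\nu$ as the matrices with rows $O(\mu\otimes\xi_i,0)$ and $O(0,\nu\otimes\xi_i)$, respectively. Then $I,I':E\to\mathbf Y$ are isometries, and $(I\mu)(I'\nu)^\top=\gamma\Gamma(Jb(\mu,\nu))$. Hence

$$B(I\mu,(I'\nu,z_1))=\gamma Jb(\mu,\nu)+z_1. \tag{6.3}$$

With $\eta:=D^{-4}$ and $\rho:=\gamma/(8D)$, put

$$\begin{aligned}\mathcal Y_*&:=I\mu_*+\eta\mathbb B(\mathbf Y),&\mathcal Y_k&:=I\left(\mathcal M_k+\eta\mathbb B(V_k^0)\right),\\ \mathcal Z_*&:=\left(I'\mu_*+\eta\mathbb B(\mathbf Y)\right)\times\rho\mathbb B(\mathbf X),\quad&\mathcal Z_k&:=I'\left(\mathcal N_k+\eta\mathbb B(V_k^0)\right)\times\{0\}.\end{aligned}$$

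The strategy sets are

$$\mathcal Y:=\operatorname{conv}\Big(\mathcal Y_*\cup\bigcup_k\mathcal Y_k\Big),\qquad\mathcal Z:=\operatorname{conv}\Big(\mathcal Z_*\cup\bigcup_k\mathcal Z_k\Big). \tag{6.4}$$

They are compact and lie in the balls of radius $2$ about the origin.

**Theorem 6.2.** *The value $f$ of the game (6.1), (6.4) is $(C/D)$-Lipschitz on $\mathbf X$, and*

$$\left|f(e_k)+\frac{\gamma t_k}{2D}\right|\le CD^{-4}\qquad\forall k. \tag{6.5}$$

*Proof.* For $y\in\mathcal Y$ and $z\in\mathcal Z$ there are $\mu\in\mathcal M$, $\nu\in\operatorname{conv}\bigcup_j\mathcal N_j$ and $s\in[0,1]$ with

$$\|y-I\mu\|\le\eta,\qquad\|z_0-I'(s\nu+(1-s)\mu_*)\|\le\eta,\qquad\|z_1\|\le(1-s)\rho.$$

By (6.3),

$$B(y,z)=\gamma J\big(s\,b(\mu,\nu)+(1-s)\,b(\mu,\mu_*)\big)+z_1+O(\eta). \tag{6.6}$$

Let $\|x\|=1$ and $p:=\gamma J^\top x$, and let $k$ maximize $\langle p,u_k\rangle$. We use the feasible strategies

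$$y^k:=I\mu_k,\qquad z^k:=(I'\nu_k,0),\qquad z^*:=(I'\mu_*,\rho x).$$

First take $x=e_k$. By (5.6), (5.7) and (6.6), for all $y\in\mathcal Y$ and $z\in\mathcal Z$,

$$F(x,y,z^k)\ge-\frac{\gamma t_k}{2D}-C\eta,\qquad F(x,y^k,z)\le-s\frac{\gamma t_k}{2D}+(1-s)\Big(\rho-\frac{\gamma\bar w}{2D}\Big)+C\eta.$$

Since $\bar w\ge2/5$, we have $\rho-\gamma\bar w/(2D)\le-\gamma t_k/(2D)$. This proves (6.5).

Now let $x$ be any unit vector and $(y,z)$ a saddle point for $x$. We claim that

$$s\,|b(\mu,\nu)|\le C/D. \tag{6.7}$$

If $|p|\le\rho/2$, then, because $|b|\le1/2$ on $\mathcal M\times\mathcal M$,

$$0\ge F(x,y,z^*)-F(x,y,z)\ge s(\rho-|p|)-C\eta.$$

So $s\le C\eta/\rho$, and (6.7) holds. If $|p|>\rho/2$, we use

$$\begin{aligned}0&\ge F(x,y,sz^k+(1-s)z^*)-F(x,y^k,z)\\&\ge s\langle p,b(\mu,\nu_k)-b(\mu_k,\nu)\rangle+(1-s)\frac{\bar w}{2D}\int\langle p,u_k-u\rangle\,d\mu-C\eta.\end{aligned}$$

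The integral is non-negative by the choice of $k$. Hence (5.8) gives

$$s\,|b(\mu,\nu)|^2\le CD^{-2}+C\eta D/\rho\le CD^{-2},$$

and (6.7) holds again.

By (5.6), (6.6), (6.7) and homogeneity, $\|B(y,z)\|\le C/D$ at every saddle point for every $x\ne0$. Let $y$ be optimal for $x$, let $x^i\to x$, and let $\tilde z^i$ be optimal for $x^i$. Then

$$f(x^i)-f(x)\le\langle x^i-x,B(y,\tilde z^i)\rangle,$$

and all cluster points of $(y,\tilde z^i)$ are saddle points for $x$. Therefore $\|\nabla f(x)\|\le C/D$ at every $x\ne0$ where $f$ is differentiable. Since the strategy sets are compact, $f$ is Lipschitz, and Rademacher's theorem completes the proof. □

It remains to show that a procedure started at $e_k$ sees only the sets

$$\mathcal Y^k:=\operatorname{conv}(\mathcal Y_*\cup\mathcal Y_k),\qquad\mathcal Z^k:=\operatorname{conv}(\mathcal Z_*\cup\mathcal Z_k).$$

Put $\mathbf U_k:=(V_k\otimes\mathbb R^n)\times(V_k\otimes\mathbb R^n)$, and let $\mathcal F_k$ be generated by $e_k$ and $O|_{\mathbf U_k}$. Since $\mu_*\in V_k$, the sets $\mathcal Y^k,\mathcal Z^k$ are $\mathcal F_k$-measurable.

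**Theorem 6.3.** *Conditions (i) and (ii) of Theorem 3.1 hold with*

$$\beta=8nTe^{-(n-1)\tau^2/2},\qquad\tau:=\tfrac14\eta^2T^{-5/2}.$$

*Proof.* By (5.2),

$$Jb(\mu,\nu)=\begin{cases}\langle b(\mu,\nu),u_k\rangle\,e_k,&\text{if }\mu,\nu\in V_k,\\ \langle b(\mu,\nu),u_k'\rangle\,e_k',&\text{if one lies in }V_k\text{ and the other in }V_k^\perp.\end{cases} \tag{6.8}$$

So the inner product of $\mathbf U_k$ depends on $J$ only through $e_k$. The same is then true of the conditional law of $O|_{\mathbf U_k}$ given $J$. Thus $e_k'$ and $O|_{\mathbf U_k}$ are conditionally independent given $e_k$, which proves (i).

Let $q\in\mathbf Y$ be $\mathcal F_k$-measurable, with rows $q_i$. By homogeneity we may assume $\|q\|=1$. Fix a unit vector $\mu\in V_k^\perp$ and decompose

$$(\mu\otimes\xi_i,0)=a_i+r_i,\qquad a_i\in\mathbf U_k,\quad r_i\perp\mathbf U_k.$$

Both parts have norm at most $1$.

By (6.8), the inner products of $(\mu\otimes\xi_i,0)$ with elements of $\mathbf U_k$ are linear in $e_k'$. For fixed $e_k$, so is $a_i$. Given $\mathcal F_k$, the number $\langle q_i,Oa_i\rangle$ is therefore a linear function of $e_k'$, bounded by $\|q_i\|$ on the unit sphere of $e_k^\perp$.

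Given $\mathcal F_k$ and $J$, the vector $Or_i$ is uniform on a sphere of radius at most $1$ in the orthogonal complement of $O\mathbf U_k$. This complement has dimension at least $n^2-2Tn\ge n$.

We apply (2.1) to both parts, for all $i$ and for all $\mu$ in a fixed orthonormal basis of $V_k^\perp$. With probability at least $1-\beta/2$, every element of this basis satisfies

$$|\langle q,I\mu\rangle|\le\frac{2\tau}n\sum_i\|q_i\|\le2\tau.$$

Write $\phi:=I^\top q=\phi_*+\phi_0+\phi_1$ according to the orthogonal decomposition $E=\mathbb R\mu_*\oplus V_k^0\oplus V_k^\perp$. On the event just described,

$$\|\phi_1\|\le2\tau\sqrt T=\frac{\eta^2}{2T^2}. \tag{6.9}$$

We show that (6.9) implies $\sigma_{\mathcal Y}(q)=\sigma_{\mathcal Y^k}(q)$. Let $j\ne k$, $\mu\in\mathcal M_j$ and $\mu'\in\mathbb B(V_j^0)$, so that $\|\mu+\eta\mu'\|\le2$. If $\|\phi_0\|\ge\eta/4$, then Proposition 5.1(iii) and $P_k\mu\in\mathcal M_k$ give

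$$\begin{aligned}\langle\phi,\mu+\eta\mu'\rangle&\le\langle\phi,P_k\mu\rangle+\eta(1-4T^{-2})\|\phi_0\|+2\|\phi_1\|\\&\le\langle\phi,P_k\mu\rangle+\eta\|\phi_0\|\le\sigma_{\mathcal Y_k}(q).\end{aligned}$$

If $\|\phi_0\|<\eta/4$, then Proposition 5.1(ii) gives

$$\langle\phi,\mu+\eta\mu'\rangle\le\langle\phi,\mu_*\rangle+2\|\phi_0\|+2\|\phi_1\|\le\langle\phi,\mu_*\rangle+\eta=\sigma_{\mathcal Y_*}(q).$$

In both cases $\sigma_{\mathcal Y_j}(q)\le\sigma_{\mathcal Y^k}(q)$, as required.

For a vector in $\mathbf Z$, apply the same argument to its $\mathbf Y$-component, with $I'$ in place of $I$. The inclusion $P_k\mathcal N_j\subset\mathcal N_k$ is supplied by Proposition 5.2. The $\mathbf X$-component leaves every $\sigma_{\mathcal Z_j}$ unchanged and can only increase $\sigma_{\mathcal Z_*}$. This proves (ii). □

## 7. Optimality of the regularization

**Theorem 7.1.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge C$ there is a map $B$ as in Assumption 2.1, with $\dim\mathbf Y=n^3$ and $\dim\mathbf Z=n^3+n$, such that, whenever*

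$$0<\ell\le1,\qquad n\ge C\ell^{-26}\log(2Q/\ell),\qquad\varepsilon,\delta\le c\ell, \tag{7.1}$$

*every $(\varepsilon,L,\delta,Q)$-procedure for $(B,\ell)$ satisfies*

$$\varepsilon L\ge c.$$

*Proof.* Take the game (6.1), (6.4). Halve both strategy sets, and replace $B(y,z)$ by $c_1B(2y,2z)$ with a small absolute constant $c_1$. Then Assumption 2.1 holds, $f$ is multiplied by $c_1$, and Theorem 6.3 is unaffected.

Choose $D=\lceil C_1/\ell\rceil$ with a large absolute constant $C_1$. By Theorem 6.2, Assumption 2.2 holds. We have $t_0=0$ and $\max_kt_k\ge1/1280$. So, for small $\ell$, (6.5) gives (3.1) with $\Delta=c_2/D$, and the first two conditions in (3.2) are satisfied.

In Theorem 6.3 we have $\tau\ge D^{-13}/23$. Therefore

$$\beta\le CT\tau^{-2}e^{-n\tau^2/8}\le C\ell^{-28}e^{-cn\ell^{26}}.$$

Hence (7.1) implies the last condition in (3.2) as well. Theorem 3.1 and $T\ge D^2$ now yield

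$$\varepsilon L\ge\Delta^2T/400\ge c_2^2/400. \qquad\square$$

**Corollary 7.2.** *Let $n$ be large, let $B$ be the map of Theorem 7.1, and let $\ell=n^{-1/60}$ and $\varepsilon,\delta\le c\ell$. Every $(\varepsilon,L,\delta,Q)$-procedure for $(B,\ell)$ with $Q\le e^{\sqrt n}$ has $L\ge c/\varepsilon$.*

Proposition 2.4 attains this order with one call. By contrast, every function in this class has an $\varepsilon$-approximation with $L\le Cn^{-1/30}/\varepsilon$ (see [9] and [8, Section 4]).

**Remark 7.3.** On $\mathcal G$, the functions constructed in Section 6 are generalized max-functions. Indeed, $f(x)$ is the maximum of $s+\langle x,z_1\rangle$, subject to the linear equations $p=\Gamma(x)z_0$, over the compact convex set

$$\Big\{(z,p,s):\ z\in\mathcal Z,\ \|p\|\le3C_0,\ -6C_0\le s\le\min_{y\in\mathcal Y}\langle y,p\rangle\Big\}.$$

Since $\|\Gamma(x)z_0\|\le2C_0$, the regularity condition (R) of [10] is satisfied.

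**Remark 7.4.** Some polynomial condition on $n$ is necessary in (7.1). Averaging $f$ over balls of radius $\varepsilon/\ell$ gives $\varepsilon L\le C\ell^2\sqrt n$ (see [4]). The gradient of this average can be estimated with $O(\delta^{-2})$ calls, by sampling gradients of (1.3) with a sufficiently small regularization parameter. So the exponent $26$ cannot be replaced by any number below $4$. We have not determined its best value.
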